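# SLOW SOLUTIONS OF PSEUDO-MONOTONE GRADIENT INCLUSIONS: A SHARP LOWER BOUND AND A THRESHOLD AT CODIMENSION TWO

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In [5] Crespi and Rocca proved that slow solutions of a generalized gradient inclusion, if defined on $[0,+\infty)$, minimize any locally Lipschitz, inf-compact function with semistrictly pseudo-monotone generalized gradient. We study whether such solutions exist.

We keep their hypotheses and work on a closed convex subset of $\mathbb R^n$, $n\ge2$, with nonempty interior. We show that the boundary points of a sublevel set from which a slow solution reaches a lower sublevel set have $(n-1)$-dimensional measure at least the surface area of the lower set. Equality can hold. It follows that local slow solutions start at almost every point. For a non-constant function, non-constant global ones exist if the set of minimizers has dimension at least $n-1$. Two unconstrained constructions show the limits of these results. Every compact convex set of dimension at most $n-2$ is the set of minimizers of a function satisfying the hypotheses whose global slow solutions are all constant. For another function, only a meagre set of initial points admits even a local slow solution.

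*Key words and phrases:* Differential inclusions, slow solutions, generalized gradients, pseudo-monotone maps, sweeping processes.

*2020 Mathematics Subject Classification.* 34A60, 49J52, 26B25, 52A20.

## 1. INTRODUCTION

A solution of a differential inclusion is called slow when it almost always selects the admissible velocity of least norm (see [1]). For the inclusion $x'\in-\partial f(x)$ with $f$ convex, every solution is slow [3]. The same holds for Clarke's generalized gradient $\partial_Cf$ when $f$ obeys a chain rule along absolutely continuous curves, as regular and Whitney stratifiable functions do (see [10]). For these classes the existence of slow solutions needs no separate proof. General Lipschitz functions behave differently, and may even increase along a trajectory [6].

Crespi and Rocca [5] applied Minty variational inequalities to an intermediate class, namely inf-compact functions with semistrictly pseudo-monotone generalized gradient. Their Proposition 4.5 says that each slow solution defined on $[0,+\infty)$ is minimizing. Their existence theorem, however, concerns ordinary trajectories only. This leaves open how many solutions the proposition applies to.

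We find that the answer is governed by the dimension of the set $M$ of minimizers. Consider the unconstrained problem in $\mathbb R^n$, $n\ge2$. If $\dim M\ge n-1$, non-constant slow solutions on $[0,+\infty)$ start from a set of positive measure. If $\dim M\le n-2$, then, whatever the shape of the compact convex set $M$, there may be none. In particular the proposition can be vacuous, apart from the equilibrium, for a function on the plane with a unique minimizer.

The description of descent curves of quasi-convex functions through their sublevel sets, and through Moreau's sweeping process [14], is known (see [7, 9, 12]). The closest result we know is that of Daniilidis and Salas [9]. Under a regularity assumption which makes the sweeping process reversible, they show that almost every orbit meets the non-differentiability set for a null set of times, and deduce that steepest descent curves start at almost every point. We also use the idea of discarding a null set of orbits. We do not assume reversibility, so sets of orbits of positive measure may merge at corners, and we find the optimal bound for this loss. Rotating convex level sets have been used to produce spiralling smooth gradient curves (see [2, 8]), and oscillating derivatives are a standard way of enlarging $\partial_Cf$ (see [6]). Our main example combines these devices with a corner that captures orbits from one side only.

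Section 2 collects the tools. Section 3 proves the lower bound, shows that it is attained and derives the existence results. Section 4 gives the two non-existence theorems.

## 2. PRELIMINARIES

Throughout the paper:

i) $n\ge2$, and $K\subseteq\mathbb R^n$ is closed and convex with nonempty interior;

ii) $f$ is locally Lipschitz on an open set containing $K$.

For a nonempty closed convex set $A$, we write $\pi_A$ for the projection onto $A$, $N(A,x)$ for the normal cone, and $m(A)=\pi_A(0)$. Thus:
$$\langle\xi,m(A)\rangle\ge\|m(A)\|^2,\qquad\forall\xi\in A.\tag{2.1}$$
We shall often use the following consequence of (2.1).

$(*)$ If $A=\operatorname{conv}E$ with $E$ compact, then $m(A)$ is a convex combination of points that minimize $\langle\cdot,m(A)\rangle$ over $E$.

### 2.1. Generalized Gradient Inclusions.

The set $\partial_Cf(x)$ is the convex hull of the limits of $\nabla f(x_k)$ as $x_k\to x$. It does not change if the $x_k$ are required to avoid a given null set. The map $\partial_Cf$ is locally bounded and has closed graph. Along an absolutely continuous curve we have, for a.a. $t$:
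$$(f\circ x)'(t)\le\max\{\langle\xi,x'(t)\rangle:\xi\in\partial_Cf(x(t))\}.\tag{2.2}$$
For these facts and the usual calculus rules we refer to [4]. We set $F(x)=\partial_Cf(x)+N(K,x)$.

**Definition 2.1.** A *slow solution* is an absolutely continuous curve $x:[0,T]\to K$, $T>0$, such that:
$$x'(t)=-m(F(x(t)))\quad\text{for a.a. }t.$$
A *global* slow solution is a curve on $[0,+\infty)$ which is a slow solution on every $[0,T]$.

**Definition 2.2.** The map $\partial_Cf$ is *semistrictly pseudo-monotone* on $K$ if, for $x,y\in K$ with $f(x)\ne f(y)$:
$$\exists u\in\partial_Cf(x):\langle u,y-x\rangle\ge0\ \Rightarrow\ \forall v\in\partial_Cf(y):\langle v,y-x\rangle>0.$$
It is *strictly pseudo-monotone* if this holds whenever $x\neq y$.

**Definition 2.3.** The function $f$ satisfies (H) if $\partial_Cf$ is semistrictly pseudo-monotone on $K$ and $f$ is inf-compact, that is, all the sets $C_r=\{x\in K:f(x)\le r\}$ are compact. We then put $\mu=\min_Kf$ and $M=C_\mu$.

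The result under examination is the following.

**Theorem 2.1** ([5, Proposition 4.5]). *Under* (H), *every global slow solution satisfies $f(x(t))\to\mu$, and its cluster points belong to $M$.*

We need a reformulation of Definition 2.2, of a kind familiar in generalized convexity (compare [13]).

**Lemma 2.2.** *The map $\partial_Cf$ is semistrictly pseudo-monotone on $K$ if and only if, for $x,y\in K$:*
$$f(y)<f(x)\ \Rightarrow\ \langle\xi,y-x\rangle<0,\quad\forall\xi\in\partial_Cf(x).\tag{2.3}$$
*If the conclusion of (2.3) holds whenever $f(y)\le f(x)$ and $y\ne x$, then $\partial_Cf$ is strictly pseudo-monotone.*

*Proof.* In both sufficiency statements, $\langle u,y-x\rangle\ge0$ forces $f(y)>f(x)$. We then apply (2.3) with $x$ and $y$ exchanged.

Conversely, suppose $f(y)<f(x)$ and $\langle\xi,y-x\rangle\ge0$ for some $\xi\in\partial_Cf(x)$. Let $x_1$ be the point of $[x,y]$ nearest to $y$ with $f(x_1)=f(x)$. Lebourg's mean value theorem gives $z\in(x_1,y)$ and $v\in\partial_Cf(z)$ with $\langle v,y-x_1\rangle<0$. Then $f(z)<f(x)$, $\langle\xi,z-x\rangle\ge0$ and $\langle v,z-x\rangle<0$, contrary to Definition 2.2. □

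### 2.2. Convex Sets and Sweeping Processes.

Let $\mathcal H^{n-1}$ denote Hausdorff measure. The *surface area* of a nonempty compact convex set $C$ is $S(C)=\mathcal H^{n-1}(\operatorname{bd}C)$ if $\operatorname{int}C\neq\emptyset$, and $S(C)=2\mathcal H^{n-1}(C)$ otherwise. It is positive exactly when $\dim C\ge n-1$. A point $y\in\operatorname{bd}C$ is *singular* if $N(C,y)$ is not a half-line.

**Theorem 2.3** ([15, Sections 2.2 and 4.2]). *The function $S$ is finite and continuous for the Hausdorff distance. If $C$ is a compact convex set with nonempty interior, its singular points form an $\mathcal H^{n-1}$-null set.*

**Theorem 2.4** ([14]). *Let $D(\tau)$, $\tau\in[\tau_0,\bar\tau]$, be nonempty closed convex sets, Lipschitz in $\tau$ for the Hausdorff distance. For each $x\in D(\tau_0)$ there is a unique absolutely continuous $u$ with:*
$$u(\tau_0)=x,\qquad u(\tau)\in D(\tau),\qquad u'(\tau)\in-N(D(\tau),u(\tau))\ \text{ a.e.}$$
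*It is Lipschitz. Moreover $u(\bar\tau)$ is the limit of $\pi_{D(\tau_k)}\circ\dots\circ\pi_{D(\tau_1)}(x)$ as the mesh of the partition $\tau_0<\dots<\tau_k=\bar\tau$ tends to zero.*

We also use the coarea formula [11], valid for Borel sets $B\subseteq K$:
$$\int_B\|\nabla f\|\,dx=\int_{\mathbb R}\mathcal H^{n-1}(B\cap\{f=r\})\,dr.\tag{2.4}$$

**Lemma 2.5.** *Assume* (H). *Let $\mu<s<r$ and $Z=\{x\in K:s\le f(x)\le r\}$. Then:*

i) *$M$ and $C_r$ are convex, and $C_r$ has nonempty interior;*

ii) *on $Z$, the function $\|m(F(\cdot))\|$ lies between two positive constants;*

iii) *$\rho\mapsto C_\rho$ is Lipschitz on $[s,r]$;*

iv) *$F(x)\subseteq N(C_{f(x)},x)$ for all $x\in K\setminus M$.*

*Proof.* i) If $z\in(x,y)$ and $f(z)>\max\{f(x),f(y)\}$, then (2.3) makes both $\langle\xi,x-z\rangle$ and $\langle\xi,y-z\rangle$ negative for $\xi\in\partial_Cf(z)$. This is impossible. The interior is nonempty by continuity of $f$.

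ii) Fix $x^*\in M$. By (2.3) and compactness there is $c>0$ with $\langle\xi,x-x^*\rangle\ge c$ for $x\in Z$ and $\xi\in\partial_Cf(x)$. The same inequality follows for $\xi\in F(x)$, which gives the lower bound. The upper bound holds because $\partial_Cf$ is bounded on $Z$.

iii) Let $x\in Z$. The curve $x^*+e^{-\tau}(x-x^*)$, $\tau\geq0$, stays in $C_r$ and has speed at most $\operatorname{diam}C_r$. By (2.2), $f$ decreases along it at rate at least $c$ while it is in $Z$. Hence $\operatorname{dist}(x,C_\rho)\le(f(x)-\rho)\operatorname{diam}C_r/c$ for $s\le\rho\le f(x)$.

iv) By iii), $C_{f(x)}$ is the closure of $\{y\in K:f(y)<f(x)\}$. So (2.3) gives $\partial_Cf(x)\subseteq N(C_{f(x)},x)$. This convex cone also contains $N(K,x)$. □

We can therefore apply Theorem 2.4 in the variable $\tau=-\rho$.

**Definition 2.4.** Under (H), the *orbit* of $x\in K$ is the unique locally Lipschitz curve $u(\rho)=\Phi_\rho(x)$, $\rho>\mu$, such that $u(\rho)=x$ for $\rho\ge f(x)$ and:
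$$u(\rho)\in C_\rho,\qquad u'(\rho)\in N(C_\rho,u(\rho))\ \text{ a.e.}$$

**Lemma 2.6.** *Assume* (H) *and let $\mu<s\le r$. Then:*

i) *$\Phi_s$ is nonexpansive, $\Phi_s\circ\Phi_r=\Phi_s$, and $(\rho,x)\mapsto\Phi_\rho(x)$ is continuous;*

ii) *$f(\Phi_s(x))=\min\{f(x),s\}$;*

iii) *$\Phi_s(\operatorname{bd}C_r)=\operatorname{bd}C_s$.*

*Proof.* On every $C_r$ the map $\Phi_s$ is a limit of compositions of projections. These are nonexpansive, so the limit is uniform and nonexpansive. The rest of i) follows from uniqueness and continuity of orbits.

For $\mu<\rho\le\rho'$ we have $f(\pi_{C_\rho}(x))=\min\{f(x),\rho\}$ on $K$. Also, $\pi_{C_\rho}$ maps $\operatorname{bd}C_{\rho'}$ onto $\operatorname{bd}C_\rho$, because every outer normal ray of $C_\rho$ meets $\operatorname{bd}C_{\rho'}$. Both properties pass to compositions and, by compactness, to their uniform limit. □

## 3. SURFACE AREA AND EXISTENCE OF SLOW SOLUTIONS

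We first reduce the existence of slow solutions to a property of orbits. By (2.1) and (2.2), every slow solution satisfies the descent inequality of [5, Proposition 4.4]:
$$(f\circ x)'(t)\le-\|m(F(x(t)))\|^2\quad\text{a.e.}\tag{3.1}$$
Since $0\in F(x)$ for $x\in M$, the slow solutions starting in $M$ are exactly the constants.

**Proposition 3.1.** *Assume* (H). *Let $u$ be the orbit of $x_0\in K\setminus M$, and consider the condition:*
$$u'(\rho)\ \text{ is a positive multiple of }\ m(F(u(\rho))).\tag{3.2}$$

i) *For $\mu<s<f(x_0)$, some slow solution from $x_0$ reaches $C_s$ if and only if (3.2) holds for a.a. $\rho\in(s,f(x_0))$.*

ii) *A global slow solution starts at $x_0$ if and only if (3.2) holds for a.a. $\rho\in(\mu,f(x_0))$.*

*Proof.* Let $x(\cdot)$ be a slow solution from $x_0$. By (3.1) and Lemma 2.5 ii), $\rho(t)=f(x(t))$ is decreasing and bi-Lipschitz as long as $\rho(t)\ge s$. Parametrized by $\rho$, the curve satisfies (3.2). By Lemma 2.5 iv) and uniqueness, it is the orbit of $x_0$. A global slow solution reaches every $C_s$, $s>\mu$, by the same estimate. This proves necessity in both statements.

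Conversely, assume (3.2) a.e. on $(s,f(x_0))$. There $u$ is Lipschitz and $f(u(\rho))=\rho$, so $\|u'\|$ lies a.e. between two positive constants. The same is true of:
$$\lambda(\rho)=\|u'(\rho)\|\,/\,\|m(F(u(\rho)))\|.$$
This function is measurable, since $F$ has closed graph and so $\|m(F(\cdot))\|$ is lower semicontinuous. Thus $t(\rho)=\int_\rho^{f(x_0)}\lambda$ is bi-Lipschitz, and $x(t(\rho))=u(\rho)$ defines a slow solution reaching $C_s$.

If (3.2) holds a.e. down to $\mu$, we obtain a slow solution of bounded speed on an interval $[0,T^*)$. If $T^*<+\infty$, it converges to a point of $M$, and we continue it as a constant. □

For $\mu<s<r$, let $A(r,s)$ be the set of points of $\operatorname{bd}C_r$ which lie in $C_s$ or from which a slow solution reaches $C_s$. Let $A(r,\mu)$ be the set of points of $\operatorname{bd}C_r$ at which a global slow solution starts. When $K=\mathbb R^n$, the set $\operatorname{bd}C_r$ is simply $\{f=r\}$.

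**Theorem 3.2.** *Assume* (H) *and let $\mu\le s<r$. Then $A(r,s)$ contains a Borel set of $\mathcal H^{n-1}$-measure at least $S(C_s)$.*

*Proof.* Put:
$$\Sigma=\{(\rho,y):\rho>\mu,\ y\text{ is a singular point of }C_\rho\}.$$
Consider the pairs with $1/k\le\rho-\mu\le k$ for which $N(C_\rho,y)$ contains two unit vectors at distance at least $1/k$. By Lemma 2.5 iii) they form a compact set. Hence $\Sigma$ is $\sigma$-compact. By Tonelli's theorem, the sets:
$$R_s=\{x\in K:(\rho,\Phi_\rho(x))\notin\Sigma\ \text{ for a.a. }\rho\in(s,f(x))\},\qquad s\ge\mu,$$
are Borel. The condition is void for $x\in C_s$.

Let $u$ be the orbit of $x\in R_s$. For a.a. $\rho\in(s,f(x))$, the cone $N(C_\rho,u(\rho))$ is a half-line containing the nonzero vectors $u'(\rho)$ and $m(F(u(\rho)))$. So (3.2) holds, and $R_s\cap\operatorname{bd}C_r\subseteq A(r,s)$. It remains to prove:
$$\mathcal H^{n-1}(R_s\cap\operatorname{bd}C_r)\ge S(C_s).\tag{3.3}$$

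Suppose first $s>\mu$. We transport the singular points to the lowest level, setting:
$$E=\{(\rho,\Phi_s(y)):(\rho,y)\in\Sigma,\ s\le\rho\le r\}\subseteq[s,r]\times\operatorname{bd}C_s.$$
This set is $\sigma$-compact. For each $\rho$ its section is a nonexpansive image of an $\mathcal H^{n-1}$-null set, by Theorem 2.3, and so is null. By Fubini's theorem, the set $\{\rho:(\rho,z)\in E\}$ is null for $\mathcal H^{n-1}$-a.a. $z\in\operatorname{bd}C_s$.

Fix such a point $z$. By Lemma 2.6 there is $x\in\operatorname{bd}C_r$ with $\Phi_s(x)=z$. If $\rho\in[s,r]$ and $(\rho,\Phi_\rho(x))\in\Sigma$, then $(\rho,z)\in E$. Therefore $x\in R_s$. So the nonexpansive map $\Phi_s$ sends $R_s\cap\operatorname{bd}C_r$ onto almost all of $\operatorname{bd}C_s$, which gives (3.3).

Finally, as $s\downarrow\mu$ the sets $R_s$ decrease to $R_\mu$, and $C_s\to M$ in the Hausdorff distance. Since $\operatorname{bd}C_r$ has finite measure and $S$ is continuous, (3.3) also holds for $s=\mu$. □

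**Corollary 3.3.** *Assume* (H).

i) *A slow solution starts at Lebesgue almost every point of $K$.*

ii) *If $M\ne K$ and $\dim M\ge n-1$, non-constant global slow solutions start at all points of a set of positive Lebesgue measure.*

*Proof.* i) Let $B$ be the Borel set of points $x\in K\setminus M$ that belong to no $R_s$ with $s\in(\mu,f(x))$ rational. A slow solution starts at each point of $K\setminus B$. For rational $s\in(\mu,r)$, (3.3) gives:
$$\mathcal H^{n-1}(B\cap\{f=r\})\le S(C_r)-S(C_s).$$
The right side tends to $0$ as $s\uparrow r$. By (2.4), $\int_B\|\nabla f\|=0$. Since $\nabla f\neq0$ a.e. on $K\setminus M$ by (2.3), the set $B$ is null.

ii) We have $\mathcal H^{n-1}(M\cap\operatorname{bd}K)<S(M)$. If $\dim M=n-1$, this follows from the definition of $S$. If $\dim M=n$, it holds because $\operatorname{bd}M\cap\operatorname{int}K$ is a nonempty relatively open subset of $\operatorname{bd}M$.

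Points of $\operatorname{bd}C_r$ with $f<r$ lie in $\operatorname{bd}K$. Hence (3.3) yields:
$$\mathcal H^{n-1}(R_\mu\cap\{f=r\})\ge S(M)-\mathcal H^{n-1}(C_r\cap\operatorname{bd}K).$$
The right side is positive for all $r$ close enough to $\mu$. By (2.4), $R_\mu\setminus M$ has positive measure. □

In every dimension, a single function attains the bound of Theorem 3.2 for all pairs of levels.

**Example 3.1.** Let $K=\mathbb R^n$, let $(q_k)$ enumerate the rationals, and set:
$$\theta(\rho)=\Big(1+\sum_k2^{-k}|\rho-q_k|^{-1/2}\Big)^{-1}.$$
Then $0<\theta\le1$ a.e., and $\theta$ has essential infimum $0$ on every interval. Define:
$$\ell_j(r)=\int_0^r\Big(2-\frac{\theta(\rho)}{j}\Big)d\rho,\qquad f(x)=\max_{1\le j\le n}\ell_j^{-1}(|x_j|).$$
The function $f$ is Lipschitz, and $C_r=\prod_j[-\ell_j(r),\ell_j(r)]$.

By symmetry, consider $x\ne0$ with nonnegative coordinates, and let $I=\{j:x_j=\ell_j(f(x))\}$. The set $\partial_Cf(x)$ lies in $\operatorname{conv}\{\lambda e_j:j\in I,\ \frac12\le\lambda\le1\}$, so (2.3) and (H) hold. It contains $e_j/2$ for $j\in I$, because $f(y)=\ell_j^{-1}(y_j)$ on open sets arbitrarily near $x$. Consequently:
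$$m(\partial_Cf(x))=\frac1{2|I|}\sum_{j\in I}e_j.$$

The orbit of $x$ has coordinates $\min\{x_j,\ell_j(\rho)\}$, and the derivatives $\ell_j'$ are pairwise distinct a.e. Thus, up to a null set of levels, (3.2) holds exactly when only one coordinate moves. A point $x\in\operatorname{bd}C_r$ therefore belongs to $A(r,s)$ exactly when $|x_j|>\ell_j(s)$ for only one $j$. For $s>0$, this makes $A(r,s)$ a disjoint union of translates of the $2n$ facets of $C_s$, while $A(r,0)$ is finite. Hence:
$$\mathcal H^{n-1}(A(r,s))=S(C_s),\qquad0\le s<r.$$

## 4. NON-EXISTENCE OF SLOW SOLUTIONS

In this section $K=\mathbb R^n$, so that $F=\partial_Cf$. Both constructions use an oscillation that changes the speed of the level sets on one side of a corner while keeping them convex.

Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $(1,2)$, with $\chi(3/2)=1$. Put:
$$b(t,\sigma)=\varepsilon\sum_{k\ge1}8^{-k}\chi(2^k\sigma)\sin(8^kt).$$
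The terms have disjoint supports. For a sufficiently small $\varepsilon\in(0,1/100]$, fixed from now on, the following properties hold.

(b1) The function $b$ is differentiable everywhere, smooth for $\sigma\ne0$, and zero for $\sigma\le0$. The derivatives $b_\sigma$ and $b_{\sigma\sigma}$ are continuous. Moreover $|b_t|\le\varepsilon$ and $|b|,|b_\sigma|,|b_{\sigma\sigma}|\le1/100$. In particular $|b|\le\min\{|\sigma|,\sigma^2\}$.

(b2) For each $t\in\mathbb R$ and $\beta\in[-\varepsilon,\varepsilon]$ there are $(t_k,\sigma_k)\to(t,0)$ with $\sigma_k>0$ and $b_t(t_k,\sigma_k)=\beta$.

For (b2), take $\sigma_k=\frac32\,2^{-k}$, so that $b_t(t,\sigma_k)=\varepsilon\cos(8^kt)$.

### 4.1. Global Solutions.

**Theorem 4.1.** *Let $M\subseteq\mathbb R^n$ be a nonempty compact convex set with $\dim M\le n-2$. There is a Lipschitz function on $\mathbb R^n$, satisfying* (H) *and with set of minimizers $M$, for which no global slow solution starts outside $M$.*

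In the plane, the sublevel sets will be nearly discs, each with a cap cut off. They rotate as they shrink, at the speed for which one end of the cut moves perpendicularly to it.

*Proof.* **Step 1: the function.** After a rigid motion, write $\mathbb R^n=\mathbb C\times\mathbb R^{n-2}$ and $M=\{0\}\times M_0$. Let $d=\operatorname{dist}(\cdot,M_0)$, with $d=0$ if $n=2$. For $x=(z,w)$ and $t\in\mathbb R$ set:
$$a=1-\tfrac i2,\qquad\zeta=e^{at}z,\qquad\delta=e^td(w).$$
In this proof $t$ labels the level $e^{-t}$. Define $G(t,x)=\max\{g_1,g_2,g_3\}$, where:
$$\begin{aligned}
g_1&=\operatorname{Re}\zeta-2,\\
g_2&=|\zeta|^2-5+b(t,2-\operatorname{Re}\zeta),\\
g_3&=\delta+q-15,\qquad q=2|\zeta|+\operatorname{Re}\zeta+|\zeta|^2+b(t,\operatorname{Re}\zeta).
\end{aligned}$$
By (b1), each $g_j$ is convex in $x$, the function $q$ is convex in $\zeta$, and $q\ge|\zeta|$. On $\{G\le0\}$ we have $|\zeta|<9/4$, $q<12$ and $\delta\le15$. In particular:
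$$G=g_3=0\ \Rightarrow\ \delta>3.\tag{4.1}$$

The derivatives in $t$, at fixed $x$, are:
$$\begin{aligned}
\partial_tg_1&=\operatorname{Re}(a\zeta)=\operatorname{Re}\zeta+\tfrac12\operatorname{Im}\zeta,\\
\partial_tg_2&=2|\zeta|^2+b_t-b_\sigma\operatorname{Re}(a\zeta),\\
\partial_tg_3&=\delta+2|\zeta|+2|\zeta|^2+b_t+(1+b_\sigma)\operatorname{Re}(a\zeta).
\end{aligned}$$
Suppose $G=0$. If $g_1=0$, then $|\operatorname{Im}\zeta|\le1$ and $\partial_tg_1\ge3/2$. If $g_2=0$, then $9\le\partial_tg_2\le11$. If $g_3=0$, then $\partial_tg_3>2$. The only discontinuous term is $b_t$, and $|b_t|\le1/100$. So near each of its zeros, $G$ increases in $t$ at rate at least $1$.

For $x\notin M$, $G(t,x)$ is negative as $t\to-\infty$ and positive as $t\to+\infty$. Hence it has exactly one zero $\tau(x)$, and $\tau$ is locally Lipschitz. Put $f=e^{-\tau}$ off $M$ and $f=0$ on $M$. Then $f(x)-e^{-t}$ and $G(t,x)$ always have the same sign. Since $2\le|\zeta|+\delta\le18$ on $\{G=0\}$, the function $f$ lies between two positive multiples of $\operatorname{dist}(\cdot,M)$. It is therefore continuous and inf-compact, with set of minimizers $M$.

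Let $f$ be differentiable at $x=(z,w)$, with $z\ne0$. Let $t=\tau(x)$ and choose $j$ with $g_j(t,x)=0$. The function $y\mapsto g_j(\tau(y),y)$ has a maximum at $x$, and differentiating it gives:
$$\nabla f(x)=\frac{e^{-t}\nabla_xg_j}{\partial_tg_j}=\frac{Q_tp_j}{\partial_tg_j}.\tag{4.2}$$
Here $Q_t$ is the rotation $(z,w)\mapsto(e^{it/2}z,w)$, and:
$$p_1=(1,0),\qquad p_2=(2\zeta-b_\sigma,0),\qquad p_3=\Big(\frac{2\zeta}{|\zeta|}+1+2\zeta+b_\sigma,\ \nabla d(w)\Big).$$
When $j=3$, (4.1) ensures that $d$ is $C^1$ near $w$, with $\|\nabla d\|=1$. The gradients (4.2) are bounded, so $f$ is Lipschitz.

Now let $f(y)<f(x)$. At points $\tilde x\to x$ where (4.2) holds, convexity gives:
$$\langle\nabla_xg_j(\tau(\tilde x),\tilde x),y-\tilde x\rangle\le G(\tau(\tilde x),y)\to G(\tau(x),y)<0.$$
The denominators in (4.2) are positive and bounded. So (2.3) holds, and $f$ satisfies (H).

**Step 2: the orbits.** Let $x_0\notin M$, and evaluate $\zeta$ and $\delta$ along $\Phi_{e^{-t}}(x_0)$, $t\ge\tau(x_0)$. We claim that one of the following holds for all large $t$:
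$$(\zeta,\delta)=(0,15)\qquad\text{or}\qquad(\zeta,\delta)=(2+i,0).\tag{4.3}$$

Along the orbit $G=0$. Since $G<0$ on $M$, Slater's condition holds, and the normal cone to $\{G(t,\cdot)\le0\}$ is generated by the subgradients of the active $g_j$. Absorbing a factor $e^{2t}$ into the multipliers, we get for a.a. $t$:
$$\zeta'=a\zeta-\lambda_1-\lambda_2(2\zeta-b_\sigma)-\lambda_3\eta,\qquad\delta'=\delta-\lambda_3.\tag{4.4}$$
Here $\eta$ is a subgradient of $q$ in $\zeta$, each $\lambda_j\ge0$, and $\lambda_j=0$ unless $g_j=0$. By (4.1), $\delta'=\delta$ wherever $\delta\le3$.

*Case 1: $\delta>0$ initially.* Then $\delta\ge3$ at some $t_1$, so $h=\delta-|\zeta|$ is positive at $t_1$. Where $\zeta\neq0$, the vectors $\lambda_1$ and $\lambda_2(2\zeta-b_\sigma)$ have nonnegative inner product with $\zeta$. By convexity, $\langle\eta,\zeta\rangle\ge q\ge|\zeta|$. Hence $|\zeta|'\le|\zeta|-\lambda_3$, and $h'\ge h$ a.e. on $\{\zeta\ne0\}$.

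We always have $h\le15$. Since $G=0$, equality holds exactly when $\zeta=0$, and $h'=0$ a.e. on that set. Thus $h$ is nondecreasing after $t_1$ and reaches $15$ at a finite $t$. This is the first alternative in (4.3).

*Case 2: $\delta=0$ initially.* Then $\delta\equiv0$ and $\lambda_3=0$. Let $P=2+i$. Since $aP=5/2$, the constant $\zeta\equiv P$ solves (4.4) with $\lambda_1=5/2$ and $\lambda_2=0$. By uniqueness, an orbit that reaches $P$ stays there.

Suppose $P$ is never reached. Both $\zeta$ and $P$ lie on the boundary of the planar convex set $\{g_1\le0,\ g_2\le0\}$, which has $0$ in its interior. So $\zeta$ has a locally Lipschitz argument $\varphi$ with values in $(\arg P-2\pi,\arg P)$. There are three possible positions of $\zeta$.

a) On the open set of $t$ where $\operatorname{Re}\zeta<2$, we have $\lambda_1=0$ and $g_2=0$. Differentiating $g_2=0$ gives $\lambda_2=\partial_tg_2/|2\zeta-b_\sigma|^2\le1$. Hence, a.e.:
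$$\varphi'=\operatorname{Im}(\zeta'/\zeta)=-\tfrac12+\lambda_2b_\sigma\operatorname{Im}(1/\zeta)\le-\tfrac14.$$

b) Where $\zeta=2+iy$ with $|y|<1$, we have $\lambda_2=0$. For a.a. such $t$, $\operatorname{Re}\zeta'=0$ and $\operatorname{Im}\zeta'=y-1$. Hence $\varphi'=2(y-1)/(4+y^2)<0$.

c) The set of $t$ with $\zeta=2-i$ is null. Indeed $\zeta'=0$ a.e. on it, and then (4.4) reads $\frac32-2i=\lambda_1+\lambda_2(4-2i)$. This forces $\lambda_1=-5/2<0$.

So $\varphi$ decreases. In b), $y=2\tan\varphi$ therefore stays bounded away from $1$. It follows that $\varphi'$ is a.e. bounded above by a negative constant, which contradicts the boundedness of $\varphi$. This proves (4.3).

**Step 3: neither alternative is slow.** By Proposition 3.1 ii), it suffices to show that (3.2) fails along both curves in (4.3). We omit the common rotation $Q_t$.

Let $(\zeta,\delta)=(P,0)$. Then $u'(\rho)$ is a positive multiple of $(1,0)$. Only $g_1$ and $g_2$ can be active nearby. By (4.2), every limit of gradients has one of the forms:
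$$\Big(\frac25,0\Big),\qquad\Big(\frac{4+2i}{10+\beta},0\Big)\quad\text{with }|\beta|\le\varepsilon.$$
The value $\beta=\varepsilon$ occurs. To see this, use (b2) and take points of level $e^{-t_k}$ with $g_2=0$, $\operatorname{Re}\zeta=2-\sigma_k$ and $\operatorname{Im}\zeta>0$. Near these points $f$ is smooth. The inner product with $(1,0)$ is thus minimized only by $\big(\frac{4+2i}{10+\varepsilon},0\big)$, which is not parallel to $(1,0)$. By $(*)$, $m(\partial_Cf)$ is not a positive multiple of $(1,0)$.

Let $(\zeta,\delta)=(0,15)$, and put $\nu=\nabla d(w)$. Then $u'(\rho)$ is a positive multiple of $(0,\nu)$. Only $g_3$ is active nearby, and every limit of the gradients (4.2) has the form:
$$\frac{(2e^{i\alpha}+1,\ \nu)}{15+\beta},\qquad|\beta|\le\varepsilon.$$
Since $b=0$ for $\sigma\le0$, we have $\beta=0$ whenever $\cos\alpha<0$. Again $\beta=\varepsilon$ occurs, by (b2), along points of level $e^{-t_k}$ with $\zeta=\sigma_k$. The limits minimizing the inner product with $(0,\nu)$ are those with $\beta=\varepsilon$. For all of them the first component has positive real part. By $(*)$, $m(\partial_Cf)$ is not a positive multiple of $(0,\nu)$. □

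Corollary 3.3 and Theorem 4.1 together give the threshold.

**Corollary 4.2.** *For a nonempty compact convex set $M\subseteq\mathbb R^n$, $n\ge2$, the following are equivalent:*

i) *every function satisfying* (H) *on $K=\mathbb R^n$, with set of minimizers $M$, has a non-constant global slow solution;*

ii) *$\dim M\ge n-1$.*

**Remark 4.3.** For the function of Theorem 4.1, each $A(r,s)$ with $0<s<r$ has positive measure by Theorem 3.2, yet $\bigcap_{s}A(r,s)$ is empty. So from every level there are slow solutions that come arbitrarily close to the minimum, although no single one converges to it.

### 4.2. Local Solutions.

We now show that Corollary 3.3 i) has no analogue for Baire category, even under the stronger monotonicity assumption of [5, Corollary 4.8].

**Theorem 4.4.** *For each $n\ge2$ there is a locally Lipschitz, inf-compact $f:\mathbb R^n\to\mathbb R$, with $\partial_Cf$ strictly pseudo-monotone, such that the initial points of slow solutions form a meagre set.*

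*Proof.* **Step 1: the form of the function.** We shall choose:
$$\gamma_j(\rho,x)=\eta_j\psi_j(x)\big(|\sigma_j(x)|+b(\rho,\sigma_j(x))\big)\ge0,\qquad j\ge1.$$
Here $\eta_j>0$, the function $\sigma_j$ is smooth with nonzero gradient on an open ball $U_j\subseteq\mathbb R^n\setminus\{0\}$, and $\psi_j\ge0$ is smooth with compact support in $U_j$.

Each $\gamma_j$ is the maximum of two functions whose Hessians in $x$ are bounded by a constant times $\eta_j$. We always take $\eta_j$ so small that $2^{-j-1}\|x\|^2+\gamma_j$ is convex in $x$, and that the supremum and the Lipschitz constant of $\gamma_j$ are at most $2^{-j-1}$. For $0\le k\le\infty$ set:
$$G_k(\rho,x)=\|x\|^2+\sum_{j\le k}\gamma_j(\rho,x).$$
The function $\rho-G_k(\rho,x)$ increases in $\rho$ with slopes in $[1/2,3/2]$. Its unique zero $f_k(x)$ is locally Lipschitz, with $f_k(0)=0$ and $f_k(x)\ge\|x\|^2$. Moreover $f_k\to f:=f_\infty$ uniformly.

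Let $y\ne x$ and $f_k(y)\le f_k(x)$, so that $G_k(f_k(x),y)\le f_k(x)$. Let $\tilde x$ be a point of differentiability of $f_k$ near $x$, and put $\rho=f_k(\tilde x)$. Since $G_k(\rho,\cdot)-\frac12\|\cdot\|^2$ is convex, for $0<h<1$:
$$G_k(\rho,\tilde x+h(y-\tilde x))-\rho\le h\Big(G_k(\rho,y)-\rho-\tfrac{1-h}2\|y-\tilde x\|^2\Big).$$
For $h$ small and $\tilde x$ near $x$, the right side is negative. By the slope bounds, $f_k(\tilde x+h(y-\tilde x))-\rho$ is then at most $2/3$ of it. Dividing by $h$, and letting $h\to0$ and then $\tilde x\to x$, we obtain:
$$\langle\xi,y-x\rangle\le-\tfrac13\|y-x\|^2,\qquad\forall\xi\in\partial_Cf_k(x).\tag{4.5}$$
By Lemma 2.2, $\partial_Cf$ is strictly pseudo-monotone, whatever choices are made below.

The sets $\Gamma_j=\operatorname{supp}\psi_j\cap\{\sigma_j=0\}$ are compact and null. For finite $k$, the function $f_k$ is smooth off $\Gamma_1\cup\dots\cup\Gamma_k$, where:
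$$\nabla f_k(x)=\frac{\nabla_xG_k}{1-\partial_\rho G_k}(f_k(x),x).\tag{4.6}$$
By (4.5) with $y=0$, this gradient is nonzero for $x\ne0$.

**Step 2: the choices.** Let $(B_k)$ be a countable base of open balls of $\mathbb R^n$. Suppose $f_{k-1}$ and positive numbers $\theta_1,\dots,\theta_{k-1}$ have been chosen. Take a ball $U_k\subseteq B_k$, with centre $p$, which avoids $0$ and $\Gamma_1,\dots,\Gamma_{k-1}$. If it is small enough, the flow-box theorem gives $\sigma=\sigma_k$ with:
$$\sigma(p)=0,\qquad\nabla\sigma\ne0,\qquad\langle\nabla\sigma,\nabla f_{k-1}\rangle=0\quad\text{on }U_k.$$
Take $\psi_k=1$ near $p$.

We have $f_k=f_{k-1}$ off $\operatorname{supp}\psi_k$, and $G_{k-1}$ is smooth for $x\in U_k$. So (4.6) shows that the Lipschitz constant $\operatorname{Lip}(f_k-f_{k-1})$ tends to $0$ with $\eta_k$. Choose $\eta=\eta_k$ so that it is at most $2^{-k}\theta_j$ for all $j<k$. Once the induction is complete, we shall have $\operatorname{Lip}(f-f_k)\le\theta_k$ for every $k$.

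It remains to choose $\theta_k$. Let $x$ be near $p$ with $\sigma(x)=0$, so that $f_k(x)=f_{k-1}(x)$. Put $W=\nabla_xG_{k-1}$ and $c=1-\partial_\rho G_{k-1}$, both evaluated at $(f_k(x),x)$, and put $v=\eta\nabla\sigma(x)$. The vectors $W$ and $v$ are nonzero and orthogonal. By (4.6):
$$\partial_Cf_k(x)=\operatorname{conv}\Big\{\frac{W-v}{c},\ \frac{W+v}{c-\eta\varepsilon},\ \frac{W+v}{c+\eta\varepsilon}\Big\}.\tag{4.7}$$
The last two vectors do occur as limits of gradients. Indeed $W$ and $v$ are independent, so the implicit function theorem gives points tending to $x$ at which $(f_k,\sigma)$ takes the values supplied by (b2).

Let $\bar m\neq0$ be the element of least norm in (4.7), and suppose $\langle\bar m,v\rangle=0$. Then $\langle W,\bar m\rangle>0$ by (2.1), so only the third vector minimizes $\langle\cdot,\bar m\rangle$. By $(*)$, $\bar m$ equals that vector, which is not orthogonal to $v$. This contradiction shows $\langle\bar m,v\rangle\ne0$.

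The set (4.7) depends continuously on $x\in\{\sigma=0\}$. Using (4.6) off this hypersurface, we find a closed ball $V\subseteq U_k$ centred at $p$ and $\kappa>0$ such that, for $x\in V$:
$$\begin{aligned}
|\langle m(\partial_Cf_k(x)),\nabla\sigma(x)\rangle|&\ge2\kappa&&\text{if }\sigma(x)=0,\\
\operatorname{sign}\sigma(x)\,\langle m(\partial_Cf_k(x)),\nabla\sigma(x)\rangle&\ge2\kappa&&\text{if }\sigma(x)\ne0.
\end{aligned}\tag{4.8}$$
The Hausdorff distance between $\partial_Cf(x)$ and $\partial_Cf_k(x)$ is at most $\operatorname{Lip}(f-f_k)$. Also, $m$ is uniformly continuous on the compact convex subsets of a ball. We can therefore choose $\theta_k$ so that $\operatorname{Lip}(f-f_k)\le\theta_k$ implies (4.8) for $f$, with $\kappa$ in place of $2\kappa$.

**Step 3: conclusion.** Fix $k$, with $p,\sigma,V,\kappa$ as above. Let $x(\cdot)$ be a slow solution for $f$ that stays in $V$. Almost everywhere on $\{t:\sigma(x(t))=0\}$ we have $(\sigma\circ x)'=0$, so this set is null by the first line of (4.8). By the second line, $|\sigma\circ x|'\le-\kappa$ a.e.

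Speeds are bounded in $V$. Hence there are $T_k\in(0,1/k)$ and an open neighbourhood $O_k$ of $p$ such that slow solutions from $O_k$ cannot leave $V$ before time $T_k$. Shrink $O_k$ so that $|\sigma|<\kappa T_k$ on it. A slow solution on $[0,T_k]$ starting in $O_k$ would then satisfy $|\sigma(x(T_k))|<0$. So none exists.

Since $O_k$ meets $B_k$, the set $\bigcap_N\bigcup_{k\ge N}O_k$ is a dense $G_\delta$. No slow solution, on any interval, starts at any of its points. □

**Remark 4.5.** The obstruction concerns slowness only. Under (H), for general $K$, let $x(\cdot)$ be any solution of $x'\in-F(x)$ in $K$ on $[0,+\infty)$. Then, a.e.:
$$\tfrac{d}{dt}\,\tfrac12\operatorname{dist}(x(t),M)^2=\langle x'(t),x(t)-\pi_M(x(t))\rangle.$$
By (2.3), the right side is nonpositive, and it is bounded above by a negative constant on each compact subset of $K\setminus M$. Hence $\operatorname{dist}(x(t),M)\to0$. The Liapunov argument of [5] thus gives the conclusion of Theorem 2.1 for all trajectories, slow or not.
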